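# Treewidth in Place of Automata: The Program Expressive Power of Tree-like Existential Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

As an ontology language, linear tuple-generating dependencies (TGDs) have been characterized by data constructivity together with a condition on tree automata. We ask what happens if the automata are replaced by a condition on treewidth. Call a rule set *tree-like* if, on every database, it has a model of finite treewidth that satisfies only entailed conjunctive queries over the query schema. We prove that, under conjunctive query answering, tree-like TGDs with data constructivity define exactly the same ontologies as linear disjunctive TGDs with query constructivity. This class is strictly larger than that of linear TGDs. Without data constructivity, we characterize the tree-like TGDs that have a computable treewidth bound by computable families of grammars. Both characterizations rest on a polynomial-time elimination of disjunctions that preserves conjunctive query answers and extends every model by only two elements.

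## Introduction

Existential rules, or tuple-generating dependencies (TGDs), are a standard way to state domain knowledge in ontology-mediated query answering (OMQA). Query answering with them is undecidable (Beeri and Vardi 1981), and many decidable languages owe their decidability to models that resemble trees. Linear and guarded TGDs (Calì, Gottlob, and Lukasiewicz 2012) are syntactic examples. The bounded-treewidth sets (bts), which have a universal model of finite treewidth on every database, are the best-known semantic class (Baget et al. 2011; Baget, Mugnier, and Rudolph 2023).

Such languages can be compared in two ways. The *data expressive power* concerns the databases on which one fixed query is entailed. In this sense TGDs express the recursively enumerable homomorphism-closed queries (Rudolph and Thomazo 2015). Chase-terminating TGDs express the decidable ones, and hence everything that bts express (Bourgaux et al. 2021). The *program expressive power* (Arenas, Gottlob, and Pieris 2014) concerns the set of all entailed database-query pairs, and is sensitive to the infinite part of a model.

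Zhang (2022) characterized the program expressive power of several languages. He showed that disjunctive TGDs (DTGDs) and TGDs are equally expressive for conjunctive queries. For unions of conjunctive queries, TGDs are singled out by *query constructivity*: an entailed disjunction has an entailed disjunct. For linear TGDs he gave two conditions. The first is *data constructivity*: entailed queries are assembled from consequences of single facts. The second asks for a tree automaton that describes the consequences of each fact.¹

The automaton is there because the chase of linear TGDs is a tree. It is therefore natural to ask whether the shape of the models is all that matters:

> *If a data-constructive ontology is defined by TGDs with tree-like models, is it defined by linear TGDs? If not, which language defines these ontologies?*

Auxiliary symbols are invisible to queries in this setting. So we call a rule set *tree-like* if every database has a model of finite treewidth that satisfies only entailed queries *over the query schema*. Every bts is tree-like. To our knowledge, the program expressive power has not been characterized for any class defined by the treewidth of models.

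We make three contributions, all for conjunctive queries.

1. We translate DTGDs into equivalent TGDs in polynomial time, so that every model extends to a model of the translation with two more elements. Disjunctions can thus be removed at a cost of two in treewidth, which strengthens Zhang's elimination theorem.
2. We characterize the ontologies of tree-like TGDs whose treewidth bound is computable from the database. They are those that are closed under constant substitutions and recognized by a computable family of grammars.
3. We answer the question above, with no computability assumption:

$$\text{tree-like TGDs}+\text{data constructivity}\;=\;\text{linear DTGDs}+\text{query constructivity},$$

and three rules suffice to define an ontology in this class that no finite set of linear TGDs defines.

The separating example is shown to be tree-like, but not to be definable by a bts. Whether bts with data constructivity collapse to linear TGDs remains open.

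¹ The entailed queries can have arbitrarily large treewidth, so we read this condition as saying that the accepted queries imply all of them. None of our proofs uses that characterization.

## Preliminaries

**Databases and Queries.** Schemas are finite. We fix disjoint schemas $\mathscr D$ for data and $\mathscr Q$ for queries, with symbols of positive arity. Rules may also use auxiliary symbols. An *instance* is a countable set of facts over constants and nulls. A *database* is a finite nonempty set of $\mathscr D$-facts over constants, and $adom(D)$ is its set of constants. Homomorphisms fix constants unless we say otherwise.

When $D$ is understood, a *query* is a Boolean conjunctive query over $\mathscr Q$ with constants from $adom(D)$. We identify a query with its set of atoms. Conversely, we read a finite set of facts as a query by treating nulls as variables.

**Existential Rule Languages.** A *DTGD* is a sentence without constants or equality of the form

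$$\varphi(\mathbf x,\mathbf y)\to\exists\mathbf z_1\,\psi_1(\mathbf x,\mathbf z_1)\vee\dots\vee\exists\mathbf z_m\,\psi_m(\mathbf x,\mathbf z_m).$$

Here $\varphi$ and the $\psi_i$ are conjunctions of atoms, $\varphi$ may be empty, and all of $\mathbf x,\mathbf y$ occur in $\varphi$. It is a *TGD* if $m=1$, and *linear* if $\varphi$ is one atom. Rule sets are finite. We do not normalize heads to single atoms, since this can raise treewidth.

We write $D\cup\Sigma\vDash q$ if every model of $\Sigma$ containing $D$ satisfies $q$. Such models may be assumed to have no constants outside $adom(D)$. The set $\Sigma$ *admits query constructivity* if, whenever $D\cup\Sigma$ entails a finite disjunction of queries, it entails one of them.

**Ontologies.** Following Zhang, Zhang, and You (2016), an *ontology* $O$ assigns a set $O(D)$ of queries to each database. It is closed under conjunction and implication of queries, injective database homomorphisms, and renaming of constants. A rule set $\Sigma$ *defines* $O$ if $O(D)=\{q: D\cup\Sigma\vDash q\}$ for all $D$.

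An ontology is *closed under constant substitutions* if $q\in O(D)$ implies $h(q)\in O(h(D))$ for every map $h$ on constants. This holds whenever DTGDs define $O$ (Zhang 2022).

An instance is *sound for $O(D)$* if every query it satisfies is in $O(D)$. Equivalently, each of its finite nonempty sets of $\mathscr Q$-facts is in $O(D)$. The closure properties give two facts.

- **(U)** A union of instances that are sound for $O(D)$ and share no null is sound for $O(D)$.
- **(H)** Let $O$ be closed under constant substitutions, and let $h$ be a map on constants with $h(D)\subseteq D'$. Then $q\in O(D)$ implies $h(q)\in O(D')$. If $I$ is sound for $O(D)$, then $h(I)$ is sound for $O(D')$.

Let $\Sigma$ define $O$. A model of $D\cup\Sigma$ is *$\mathscr Q$-universal* if it is sound for $O(D)$. We call $\Sigma$ **tree-like** if every database has a $\mathscr Q$-universal model of finite treewidth. Treewidth is measured on the whole model, including auxiliary facts. We call $\Sigma$ **effectively tree-like** if, moreover, a bound on the treewidth of some such model is computable from $D$.

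**Tools.** We use four known results.

First, the disjunctive chase is complete (Deutsch, Nash, and Remmel 2008; Bourhis et al. 2016). By König's lemma, if $F$ is finite and $F\cup\Sigma\vDash q$, there is a finite *proof tree* of instances. Its root is $F$ and all its leaves satisfy $q$. The children of an inner node come from one match of a rule body, by adding one disjunct each, with fresh nulls.

Second, types compose. A *piece* is a countable structure, possibly with isolated elements, together with a tuple of distinct elements called its *boundary*. Its *type* of rank $r$ is the set of sentences of quantifier rank at most $r$ that it satisfies when the boundary elements are named. We use both first-order and monadic second-order (MSO) types. For each boundary length there are finitely many types, each described by a Hintikka sentence. Suppose that pieces are glued to a finite structure by identifying their boundaries with tuples of its elements. Then the type of the result is computable from that structure and the types of the pieces (see Makowsky 2004).

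Third, given an MSO sentence and $k$, it is decidable whether the sentence has a countable model of treewidth at most $k$ (Courcelle 1989; see also Feller et al. 2025).

The fourth result is the following. Its homomorphisms need not fix any element.

**Theorem 1** (Bourgaux et al. 2021). *Let $\mathfrak Q$ be a decidable class of finite instances over a fixed schema that is closed under homomorphisms. There is a set $\Sigma_0$ of TGDs with a nullary symbol $\mathit{Fail}$ such that, for every finite instance $B$ over that schema, the standard chase terminates on $B$, and $B\cup\Sigma_0\vDash\mathit{Fail}$ iff $B\in\mathfrak Q$.*

## DTGDs

In this section we remove disjunctions while keeping the models.

### Splitting Worlds

We tag every fact with a *world*. To apply a rule with $m$ disjuncts in a world, we declare that world to be the direct product of $m$ worlds, and put the $i$-th disjunct into the $i$-th factor. A conjunctive query that holds in all factors holds in the product. An ordinary model meets these requirements at almost no cost, because it is the product of itself and $m-1$ one-point structures.

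Let $\Sigma$ be a set of DTGDs. By repeating disjuncts, assume that every rule has exactly $m$ of them. For each symbol $R$ of $\Sigma$, $\mathscr D$ or $\mathscr Q$, take a fresh symbol $\hat R$ with an extra first argument. For a conjunction $\varphi$, let $\varphi^w$ result from replacing each $R(\mathbf x)$ by $\hat R(w,\mathbf x)$.

Write $\mathbf w$ for $w_0,\dots,w_m$. The atom $\mathit{Split}(\mathbf w)$ says that $w_0$ is the product of $w_1,\dots,w_m$. The atom $\mathit{Proj}(\mathbf w;u_0,\dots,u_m)$ says that $u_0$ has the coordinates $u_1,\dots,u_m$. For tuples of equal length, $\mathit{Proj}(\mathbf w;\mathbf x_0,\dots,\mathbf x_m)$ is the conjunction of these atoms over all positions.

The set $\Sigma^*$ consists of the following TGDs. They are taken for all symbols $R$, all argument positions and all $i\in\{1,\dots,m\}$. Conjunctions over $i$ also range from $1$ to $m$.

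$$
\begin{aligned}
&(1)&&\to\exists w\,\mathit{Top}(w)\wedge\mathit{World}(w)\\
&(2)&&\mathit{Top}(w)\wedge R(\mathbf x)\to\hat R(w,\mathbf x)\quad(R\in\mathscr D)\\
&&&\mathit{Top}(w)\wedge\hat R(w,\mathbf x)\to R(\mathbf x)\quad(R\in\mathscr Q)\\
&(3)&&\hat R(w,\mathbf x,u,\mathbf y)\to\mathit{In}(w,u)\\
&(4)&&\mathit{Split}(\mathbf w)\wedge\mathit{In}(w_0,u_0)\to\exists u_1\dots u_m\,\mathit{Proj}(\mathbf w;u_0,\dots,u_m)\\
&(5)&&\mathit{Split}(\mathbf w)\wedge\textstyle\bigwedge_i\mathit{In}(w_i,u_i)\to\exists u_0\,\mathit{Proj}(\mathbf w;u_0,\dots,u_m)\\
&(6)&&\mathit{Split}(\mathbf w)\wedge\mathit{Proj}(\mathbf w;\mathbf x_0,\dots,\mathbf x_m)\wedge\hat R(w_0,\mathbf x_0)\to\textstyle\bigwedge_i\hat R(w_i,\mathbf x_i)\\
&(7)&&\mathit{Split}(\mathbf w)\wedge\mathit{Proj}(\mathbf w;\mathbf x_0,\dots,\mathbf x_m)\wedge\textstyle\bigwedge_i\hat R(w_i,\mathbf x_i)\to\hat R(w_0,\mathbf x_0)\\
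&(8)&&\mathit{Proj}(\mathbf w;u_0,u_1,\dots,u_m)\wedge\mathit{Proj}(\mathbf w;u_0,v_1,\dots,v_m)\wedge\hat R(w_i,\mathbf x,u_i,\mathbf y)\to\hat R(w_i,\mathbf x,v_i,\mathbf y)
\end{aligned}
$$

In addition, each rule $\varphi(\mathbf x,\mathbf y)\to\bigvee_i\exists\mathbf z_i\,\psi_i(\mathbf x,\mathbf z_i)$ of $\Sigma$ contributes

$$
(9)\quad\mathit{World}(w_0)\wedge\varphi^{w_0}(\mathbf x_0,\mathbf y)\to\exists\cdots\ \mathit{Split}(\mathbf w)\wedge\mathit{Proj}(\mathbf w;\mathbf x_0,\dots,\mathbf x_m)\wedge\textstyle\bigwedge_i\big(\mathit{World}(w_i)\wedge\psi_i^{w_i}(\mathbf x_i,\mathbf z_i)\big),
$$

where $w_i,\mathbf x_i,\mathbf z_i$ are existentially quantified for $1\le i\le m$.

For an instance $J$, let $J_w=\{R(\mathbf a):\hat R(w,\mathbf a)\in J\}$. The maps in the next lemma need not fix constants.

**Lemma 2.** *Let $J$ be a model of $\Sigma^*$ with $\mathit{World}(w)\in J$. Let $F$ be a finite instance and $h$ a map with $h(F)\subseteq J_w$. Let $q$ be a query whose constants occur in $F$. If $F\cup\Sigma\vDash q$, then $g(q)\subseteq J_w$ for some map $g$ that agrees with $h$ on the constants of $q$.*

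*Proof.* We use induction on the height of a proof tree. If $F$ satisfies $q$, compose the match with $h$. Otherwise the root has children $F_1,\dots,F_m$, obtained from a match $\theta$ of a rule body.

Apply (9) to $h\circ\theta$. This gives $\mathit{Split}(\mathbf w)$ with $w_0=w$. By (3) and (4), every term $t$ of $F$ has elements $h_1(t),\dots,h_m(t)$ with $\mathit{Proj}(\mathbf w;h(t),h_1(t),\dots,h_m(t))$. By (6), $h_i(F)\subseteq J_{w_i}$.

Rule (9) has also supplied a match of $\psi_i(\mathbf x_i,\mathbf z_i)$ in $J_{w_i}$. By (8), we can replace the values of $\mathbf x_i$ in it by $h_i(\theta(\mathbf x))$, one occurrence at a time. Hence $h_i$ extends to a map from $F_i$ into $J_{w_i}$.

By induction there are maps $g_i$ with $g_i(q)\subseteq J_{w_i}$ that agree with $h_i$ on constants. For a constant $c$, put $g(c)=h(c)$. For a variable $v$, use (3) and (5) to choose $g(v)$ with $\mathit{Proj}(\mathbf w;g(v),g_1(v),\dots,g_m(v))$. Rule (7) now gives $g(q)\subseteq J_w$. ∎

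### Characterization

**Theorem 3.** *From a set $\Sigma$ of DTGDs one can compute in polynomial time a set $\Sigma^*$ of TGDs with the following properties.*

1. *Every model $M$ of $D\cup\Sigma$ extends to a model $M^*$ of $D\cup\Sigma^*$ with two more elements and the same $\mathscr Q$-facts. The treewidth grows by at most two.*
2. *$\Sigma$ and $\Sigma^*$ define the same ontology.*

*Proof.* Take new nulls $0$ and $1$. For a term $a$, let $e_i(a)$ be the $m$-tuple with $a$ at position $i$ and $0$ elsewhere. Obtain $M^*$ by adding the following facts to $M$, for all $i$, all symbols $R$ and all terms $a$ of $M$:

- $\mathit{Top}(1)$, $\mathit{World}(1)$ and $\mathit{World}(0)$;
- $\hat R(1,\mathbf a)$ for each $R(\mathbf a)\in M$, and $\mathit{In}(1,a)$;
- $\mathit{Split}(1,e_i(1))$ and $\mathit{Proj}(1,e_i(1);a,e_i(a))$;
- the facts over $\hat R$, $\mathit{In}$, $\mathit{Split}$ and $\mathit{Proj}$ whose arguments are all $0$.

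World $1$ is a copy of $M$, and world $0$ is a single point at which every relation holds. Rules (1)–(3) clearly hold. Each split has one factor equal to $w_0$, on which $\mathit{Proj}$ is the identity, and its other factors are world $0$. This gives (4)–(8).

For (9) in world $1$, some disjunct $\psi_i$ is satisfied in $M$. Use the split $(1,e_i(1))$ and send the variables of the other disjuncts to $0$. For (9) in world $0$, send everything to $0$. Adding $0$ and $1$ to every bag of a tree decomposition gives the bound on treewidth.

By part 1, a query not entailed by $D\cup\Sigma$ is not entailed by $D\cup\Sigma^*$. Conversely, let $D\cup\Sigma\vDash q$ and let $J$ be a model of $D\cup\Sigma^*$. Take $w$ from (1). By (2) we have $D\subseteq J_w$. Lemma 2, with $h$ the identity, shows that $J_w$ satisfies $q$. By (2) again, so does $J$. ∎

**Corollary 4.** *Tree-like DTGDs and tree-like TGDs define the same ontologies. The same holds for effectively tree-like DTGDs and TGDs.*

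## Tree-like TGDs

We now describe the consequences of a tree-like rule set by a finite-state device.

### Grammars

A *grammar* over $D$ has finitely many *states*, each with an arity, and a *start atom* $s_0(\mathbf c)$, where $\mathbf c$ lists $adom(D)$. Each state $s$ has finitely many *productions*, and at least one, of the form

$$s(\mathbf x)\Rightarrow\exists\mathbf y\;\Phi,\ s_1(\mathbf z_1),\dots,s_n(\mathbf z_n).$$

The variables $\mathbf x,\mathbf y$ are pairwise distinct. The finite set of atoms $\Phi$ and the *calls* $s_j(\mathbf z_j)$ use only these variables.

A *run* is a possibly infinite tree that begins with the start atom. At each node we choose a production, take fresh nulls for $\mathbf y$, output $\Phi$, and create one child for each call. We identify a run with the instance it outputs. A grammar is thus a nondeterministic top-down tree automaton with no acceptance condition.

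A grammar with output over $\mathscr Q$ *recognizes* $O(D)$ if

- every run satisfies every query in $O(D)$, and
- some run, called a *least run*, is sound for $O(D)$.

So the recognized queries are those that *all* runs have in common. By contrast, Zhang's automata contribute the query of *each* accepted tree.

**Proposition 5.** *There is an algorithm that, given a set $\Sigma$ of DTGDs, a database $D$ and a number $k$ such that $D\cup\Sigma$ has a model of treewidth at most $k$, outputs a grammar over $D$ with the following properties.*

1. *Every run is a model of $D\cup\Sigma$.*
2. *Every model of $D\cup\Sigma$ of treewidth at most $k$ receives a homomorphism from some run.*

*Sketch of Proof.* States are first-order types of pieces. The difficulty is that an infinite run could postpone the witnesses of a rule forever. We therefore admit only productions that immediately output a match of every small conjunctive query promised by their state. Enough productions remain, because a tree decomposition can be cut at the bags containing these matches while all boundaries stay bounded. The appendix gives the details. ∎

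**Corollary 6.** *If a tree-like set of DTGDs defines $O$, then every $O(D)$ is recognized by a grammar. If the set is effectively tree-like, such a grammar is computable from $D$.*

*Proof.* Apply Proposition 5 with a bound $k$ on the treewidth of a $\mathscr Q$-universal model, and delete all output outside $\mathscr Q$. Every run satisfies $O(D)$ by part 1. A run that maps into the $\mathscr Q$-universal model is a least run. ∎

### Characterization

**Theorem 7.** *An ontology $O$ is defined by an effectively tree-like set of TGDs iff it has both of the following properties.*

1. *(Substitution Closure) $O$ is closed under constant substitutions.*
2. *(Recognizability) There is an algorithm that, given a database $D$, outputs a grammar recognizing $O(D)$.*

*Sketch of Proof.* The "only-if" direction follows from Corollary 6. For the converse, Corollary 4 allows us to use disjunctions. Our rules guess a description of each induced subdatabase and a finite code of its grammar. Theorem 1 checks the guesses, and a wrong guess makes every query true. A fixed interpreter then executes a run of each coded grammar. Correct guesses and least runs give a $\mathscr Q$-universal model, which consists of a finite part with trees attached. The appendix gives the details. ∎

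## Linear DTGDs

We turn to the question from the introduction. An ontology $O$ *admits data constructivity* if every $q\in O(D)$ is implied by a conjunction of queries, each belonging to $O(\{\beta\})$ for some $\beta\in D$.

Zhang (2022) states this property for prime queries, which cannot be split and in which no variable can be specialized to a constant. His appendix derives the form above from that one. Conversely, a prime query implied by such a conjunction maps into a single conjunct. So the two definitions agree.

### Unfoldings

Let $\Gamma$ be a set of linear DTGDs. An *unfolding* of a fact $\beta$ is a tree of facts with root $\beta$, built as follows. At a node carrying $\gamma$, consider each rule whose body matches $\gamma$. Choose one of its disjuncts, instantiate it with fresh nulls, and add the resulting facts as children.

Every unfolding is a model of $\{\beta\}\cup\Gamma$ of finite treewidth. Every model of $\{\beta\}\cup\Gamma$ receives a homomorphism from some unfolding, obtained by following the disjuncts that hold in the model. For linear TGDs the unfolding is unique and is a universal model.

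### Characterization

**Theorem 8.** *For an ontology $O$ the following are equivalent.*

1. *$O$ admits data constructivity and is defined by a tree-like set of TGDs.*
2. *$O$ is defined by a set of linear DTGDs that admits query constructivity.*

*Proof.* $(2\Rightarrow1)$. Let $\Gamma$ be such a set and $\beta$ a $\mathscr D$-fact. Enumerate the queries outside $O(\{\beta\})$ as $q_1,q_2,\dots$. By query constructivity, for each $n$ some model falsifies all of $q_1,\dots,q_n$. Hence some unfolding of $\beta$ does so too.

An unfolding makes finitely many choices up to each depth, and a match of a query uses only finitely many facts. By König's lemma, one unfolding $I_\beta$ falsifies every $q_n$. So $I_\beta$ is sound for $O(\{\beta\})$.

For a database $D$, let $I_D$ be the union of the $I_\beta$ for $\beta\in D$, with disjoint nulls. It is a model of $D\cup\Gamma$ because the rules are linear. It has finite treewidth, and it is sound for $O(D)$ by (U) and (H). Thus $\Gamma$ is tree-like, and Corollary 4 gives a tree-like set of TGDs defining $O$.

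Every $q\in O(D)$ has a match in $I_D$. The part of its image that lies in $I_\beta$, if nonempty, belongs to $O(\{\beta\})$. The conjunction of these parts implies $q$, so $O$ admits data constructivity.

$(1\Rightarrow2)$. Up to renaming of constants there are finitely many $\mathscr D$-facts. For each representative $\alpha$, Corollary 6 gives a grammar $G_\alpha$ recognizing $O(\{\alpha\})$. Take their states to be distinct fresh relation symbols. Let $\Gamma$ contain

- for each $\alpha$, the rule from $\alpha$ to the start atom of $G_\alpha$, with the constants replaced by distinct variables;
- for each state $s$, the rule from $s(\mathbf x)$ to the disjunction of its productions, each read as an existentially quantified conjunction.

To keep the disjuncts nonempty, add a fresh nullary atom to each. These rules are linear DTGDs.

Let $J$ be a model of $D\cup\Gamma$, and let $\beta\in D$ be a renaming of $\alpha$. Following the disjuncts that hold in $J$, we obtain a renamed run of $G_\alpha$ that maps into $J$. So $J$ satisfies $O(\{\beta\})$. By data constructivity, $J$ satisfies all of $O(D)$.

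Next, consider each $\alpha$ and each map $h$ on its constants with $h(\alpha)\in D$. Take the $h$-image of a least run of $G_\alpha$, together with its state atoms, and use disjoint nulls for different pairs $(\alpha,h)$. The union of these instances with $D$ and the nullary atom is a model of $D\cup\Gamma$. By (H) and (U) it is sound for $O(D)$. Hence $\Gamma$ defines $O$.

Finally, an entailed disjunction of queries has a disjunct that holds in this model. That disjunct lies in $O(D)$ and is therefore entailed. So $\Gamma$ admits query constructivity. ∎

In particular, every data-constructive ontology defined by a bts is defined by linear DTGDs.

### Separation from Linear TGDs

We show that the disjunctions in Theorem 8 cannot be dropped. Let $\mathscr D=\{A\}$ and $\mathscr Q=\{Z,E,X,P_1,P_2\}$, where $A$ and $Z$ are unary and the others are binary. We use two abbreviations:

$$
\begin{aligned}
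\mathit{Sink}(z)&:=Z(z)\wedge E(z,z)\wedge X(z,z)\wedge P_1(z,z)\wedge P_2(z,z),\\
\mathit{Cell}(z;x,y;x',y',m)&:=E(x,x')\wedge E(y,y')\wedge P_1(m,x')\wedge P_2(m,y')\\
&\qquad\wedge E(z,y')\wedge P_1(z,y')\wedge P_2(z,y').
\end{aligned}
$$

Let $\Gamma_0$ consist of the following three linear DTGDs. Variables that occur only in a head are existential.

$$
\begin{aligned}
A(s)\to{}&\mathit{Sink}(z)\wedge\mathit{Cell}(z;s,s;x,y,m)\wedge X(x,s')\wedge E(y,z)\wedge\mathit{Level}(z,s,s')\\[2pt]
\mathit{Level}(z,r,s)\to{}&\mathit{Cell}(z;s,s;x,y,m)\wedge X(y,z)\wedge\mathit{Cell}(z;x,y;x',y',m')\\
&\wedge E(r,y')\wedge\mathit{Step}(z,s,x',y')\\[2pt]
\mathit{Step}(z,s,x,y)\to{}&\big(X(y,z)\wedge\mathit{Cell}(z;x,y;x',y',m)\wedge\mathit{Step}(z,s,x',y')\big)\\
&\vee\big(X(x,s')\wedge E(y,z)\wedge\mathit{Level}(z,s,s')\big)
\end{aligned}
$$

An unfolding of $A(a)$ is a chain of levels, and the disjunction chooses the length of each. It is therefore given by a sequence $\ell=(\ell_1,\ell_2,\dots)$ with $\ell_1=1$ and $\ell_n\ge2$ for $n\ge2$. The sequence is either infinite or ends with the value $\infty$.

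Let $M_\ell$ be the set of $\mathscr Q$-facts of this unfolding. Put $s_1=a$ and $x_{n,0}=y_{n,0}=s_n$. Then $M_\ell$ consists of $\mathit{Sink}(z)$ and the following facts, for each level $n$ and each integer $i$ with $1\le i\le\ell_n$.

- **(a)** $E(x_{n,i-1},x_{n,i})$, $E(y_{n,i-1},y_{n,i})$, $P_1(m_{n,i},x_{n,i})$ and $P_2(m_{n,i},y_{n,i})$.
- **(b)** $X(y_{n,i},z)$ if $i<\ell_n$. If $i=\ell_n$, then $X(x_{n,i},s_{n+1})$ and $E(y_{n,i},z)$.
- **(c)** $E(z,y_{n,i})$, $P_1(z,y_{n,i})$ and $P_2(z,y_{n,i})$. If $n\ge2$, also $E(s_{n-1},y_{n,2})$.

The $x$-path of level $n$ leads to the next level, and acts as a ruler of length $\ell_n$. The $y$-path of level $n+1$ can be entered from $s_n$. It lets this ruler escape into the sink $z$ unless $\ell_{n+1}=\ell_n+1$.

Let $N=M_{(1,2,3,\dots)}$, the one unfolding in which no ruler escapes.

**Lemma 9.** *$N$ maps homomorphically into every $M_\ell$.*

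For a finite nonempty sequence $\ell$ of positive integers, let $q_\ell$ be the query consisting of $\mathit{Sink}(z)$ and the facts (a) and (b). All its terms except $s_1=a$ are variables.

**Lemma 10.** *$N$ satisfies $q_\ell$ iff $\ell=(1,2,\dots,n)$ for some $n$. In that case the only match sends each variable to the element of the same name.*

**Theorem 11.** *The ontology defined by $\Gamma_0$ admits data constructivity and is defined by a tree-like set of TGDs. It is not defined by any set of linear TGDs.*

*Sketch of Proof.* Lemma 9 shows that $\Gamma_0$ admits query constructivity, so Theorem 8 gives the first claim. Suppose that linear TGDs define the ontology. By Lemma 10, their unfolding contains an isomorphic copy of $q_\ell$ exactly when $\ell=(1,\dots,n)$ for some $n$. The sizes of these queries have unbounded gaps. But the family of all $q_\ell$ is MSO-definable, so any large copy can be pumped down by a bounded amount. The appendix gives the details and proves both lemmas. ∎

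## Conclusion and Related Work

Treewidth cannot replace the automata in the characterization of linear TGDs. Together with data constructivity, tree-like TGDs yield the strictly larger class of query-constructive linear DTGDs. Without data constructivity, and with a computable treewidth bound, they yield the substitution-closed ontologies with computable families of grammars.

One question is left open. Lemma 9 concerns only the query schema, whereas a bts must have a model of finite treewidth that is universal for the auxiliary symbols too. Theorem 8 places data-constructive bts ontologies between linear TGDs and query-constructive linear DTGDs. We do not know whether they coincide with either class.

The closest earlier work is that of Zhang (2022), whose constructivity properties we use. Part 2 of Theorem 3 is his equivalence of DTGDs and TGDs. His translation encodes the whole nondeterministic chase and gives no bound on the treewidth of models; the new content is part 1. Bourgaux et al. (2021) also simulate disjunctions by worlds, for a single goal and with the aim of chase termination. Our guessing of equalities, complements and lists in Theorem 7 follows them and Rudolph and Thomazo (2015). Kaminski, Nenov, and Cuenca Grau (2014) remove disjunctions from restricted classes of Datalog programs. Simulating case distinctions by product decompositions is an old idea in universal algebra, notably in discriminator varieties (McKenzie 1975; Burris 1992).

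Our grammars are hyperedge replacement grammars with infinite derivations. The pumping in Theorem 11 is a version of the filtering and semilinearity arguments for such grammars (Courcelle and Engelfriet 2012). The closure under least common ancestors in Proposition 5 comes from protrusion decompositions (Fomin et al. 2012). Jung, Lutz, and Marcinkowski (2022) used homomorphisms between linear chases to test arithmetic relations, and our rulers are in the same spirit.

Feller et al. (2025) study countermodels of finite width as a criterion for decidability, and their criterion covers tree-like rule sets. Recent work shows that bts need not be finitely controllable (Ostropolski-Nalewaja and Thomazo 2026). Membership in bts is also undecidable within a class that has decidable query answering (Larroque and Manière 2026). These works do not characterize which ontologies are definable.

## Appendix: Detailed Proofs

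### Proof of Proposition 5

Let $r$ bound the number of variables in a rule of $\Sigma$, and put $K=k+1+|adom(D)|$. Types are first-order types of rank $r$ over the symbols of $\Sigma$, $\mathscr D$ and $\mathscr Q$. Isolated elements do not affect whether a DTGD holds.

A *local query* is a conjunctive query whose free variables name the boundary of a piece and which has at most $r$ existential variables. The type of a piece determines which local queries it satisfies. Let $L$ be the number of sets of atoms over $2K+r$ fixed variables, and put $b=2(rL+3)$.

**The grammar.** The states are the types of pieces that have treewidth less than $K$ and a boundary of length at most $2K$. They are computable by Courcelle's decidability result. We include every production

$$s(\mathbf x)\Rightarrow\exists\mathbf y\;\Phi,\ s_1(\mathbf z_1),\dots,s_n(\mathbf z_n)$$

with at most $Kb$ variables and at most $3b$ calls, where each $\mathbf z_j$ is free of repetitions, that satisfies two conditions.

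- **(A)** View $\Phi$ as a structure with universe $\mathbf x\mathbf y$. Gluing pieces of types $s_j$ to it at the tuples $\mathbf z_j$ gives a piece with boundary $\mathbf x$ and type $s$.
- **(B)** Every local query that holds in type $s$ has a match in $\Phi$ that fixes $\mathbf x$.

Both conditions are decidable. We then repeatedly delete states without productions and productions that call deleted states.

Finally we add a start state $s_0$. It has a production $s_0(\mathbf x)\Rightarrow s(\mathbf x)$ for each surviving type $s$ of arity $|adom(D)|$ that satisfies $\Sigma$ and $D$, with the boundary read as the list of constants. The proof of part 2 shows that there is such a type.

**Part 1.** Let $I$ be a run. Each fact of $D$ is a local query that holds in the first type called. By (B), $D\subseteq I$.

Let $\theta$ be a match of a rule body in $I$. Choose $d\ge1$ such that its image is output at depths less than $d$. Take the part of the run at those depths. At each node of depth $d$, glue on a piece whose type is the state of that node. Applying (A) from depth $d$ upwards shows that the resulting structure satisfies $\Sigma$. So $\theta$ extends to a match of some disjunct in it.

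Consider the atoms of this match that lie in the piece glued at a node $t$. The non-boundary elements they use are not values of $\theta$. They are therefore values of existential variables, and there are at most $r$ of them. So these atoms witness a local query in the type of $t$.

By (B), this local query also has a match in the output at $t$ that fixes the boundary. Non-boundary elements are private to their piece, so we can make all these replacements simultaneously. We obtain a match of the disjunct in $I$ that extends $\theta$.

**Part 2.** Let $M$ be a model of treewidth at most $k$. Take a tree decomposition over a rooted tree with at most two children per node, and add $adom(D)$ to every bag. Bags then have size at most $K$.

A *region* is a connected set $S$ of nodes with at most two edges leaving it. Its piece $M_S$ has the union of the bags of $S$ as its universe, and contains the facts of $M$ that lie within a bag of $S$. Its boundary consists of $adom(D)$ and the elements that also occur in bags outside $S$, in some fixed order. The boundary has at most $2K$ elements, so the type of $M_S$ is a state before deletion.

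Given a region $S$, mark the following nodes of $S$:

- one arbitrary node;
- the endpoints in $S$ of the edges leaving $S$;
- for each local query true in $M_S$, at most $r$ nodes whose bags cover the existential values of one match.

Close the marked set under least common ancestors and call the result $W$. Closure at most doubles the size, so $|W|\le b$.

The graph $S\setminus W$ has at most $3b$ components $S_1,\dots,S_n$. Each has at most one neighbour in $W$ above it. It also has at most one below it, since the least common ancestor of two would lie in the component. No other edge leaves it, because the endpoints of the edges leaving $S$ are in $W$. So each $S_j$ is a region.

Let $V$ be the union of the bags of $W$, and let $\Phi$ be the set of facts of $M_S$ over $V$. Then $|V|\le Kb$, and $V$ contains the boundaries of $M_S$ and of all the $M_{S_j}$. The piece $M_S$ is obtained by gluing the $M_{S_j}$ to $\Phi$. This gives a production satisfying (A), and (B) holds by the choice of $W$.

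Start with the whole tree, which is a region with boundary $adom(D)$, and apply this step recursively. Every state we reach has a production that calls only states we reach, so none of them is deleted. The first state satisfies $\Sigma$ and $D$. We obtain a run, and sending each of its nulls to the element of $M$ it stands for is a homomorphism. ∎

### Proof of Theorem 7

It remains to prove the "if" direction. Let $O$ have properties 1 and 2. By Corollary 4 it suffices to construct an effectively tree-like set $\Theta$ of DTGDs that defines $O$.

**Codes.** Let $F$ be a set of $\mathscr D$-facts over the constants $1,\dots,n$. Let $G_F$ be the grammar computed for $F$, or a grammar without output if $F$ is empty.

By adding states and repeating productions, assume that each state has exactly two productions. Rename variables so that each state has its own parameters, shared by its two productions, and each production has its own existential variables. The states, productions, variables and occurrences of calls are the *items* $e_1,\dots,e_\mu$ of $G_F$. The finite instance $code(F)$ consists of the following facts.

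| Fact | Meaning |
|---|---|
| $\mathit{Init}(s)$ | $s$ is the start state |
| $\mathit{Const}(s,v,i)$ | the start atom gives parameter $v$ of $s$ the value $i$ |
| $\mathit{Alt}(s,p,p')$ | $p$ and $p'$ are the productions of $s$ |
| $\mathit{New}(p,v)$ | $v$ is an existential variable of $p$ |
| $\mathit{Atom}_R(p,\mathbf v)$ | $p$ outputs $R(\mathbf v)$ |
| $\mathit{Call}(p,j,s)$ | $j$ is a call in $p$ to the state $s$ |
| $\mathit{Pass}(j,v,v')$ | call $j$ passes $v$ to the parameter $v'$ |
| $\mathit{More}(e_i)$ | $i<\mu$ |

Every one of these facts contains an item.

**Guessing rules.** For each $R\in\mathscr D$ and each symbol $C$ in the table, $\Theta$ contains the following rules.

$$
\begin{aligned}
&R(\mathbf x)\to\textstyle\bigwedge_i\mathit{Dom}(x_i)\\
&\mathit{Dom}(x)\to\mathit{Eq}(x,x)\wedge U(x)\\
&\mathit{Dom}(x)\wedge\mathit{Dom}(y)\to\mathit{Eq}(x,y)\vee\mathit{Neq}(x,y)\\
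&\textstyle\bigwedge_i\mathit{Dom}(x_i)\to R^+(\mathbf x)\vee R^-(\mathbf x)\\
&R(\mathbf x)\wedge\textstyle\bigwedge_i\mathit{Eq}(y_i,x_i)\to R^+(\mathbf y)\\
&\to\exists l\,\mathit{Nil}(l)\\
&\mathit{Nil}(l)\wedge\mathit{Dom}(x)\to\mathit{Free}(l,x)\\
&\mathit{Free}(l,x)\to\exists l',e\;\mathit{Ext}(l,x,l')\wedge\mathit{First}(l',e)\wedge U(e)\\
&\mathit{Ext}(l,x,l')\wedge\mathit{Free}(l,y)\wedge\mathit{Neq}(x,y)\to\mathit{Free}(l',y)\\
&\mathit{More}(e)\to\exists e'\,\mathit{Succ}(e,e')\wedge U(e')\\
&\textstyle\bigwedge_iU(x_i)\to C(\mathbf x)\vee\overline C(\mathbf x)
\end{aligned}
$$

**Checking rules.** We forbid a family of conjunctive patterns. The first is $\mathit{Neq}(x,x)$.

There is one more pattern for each $n\ge1$, each $F$ over $1,\dots,n$, each $j\in\{1,\dots,\mu\}$, and each fact $C(\mathbf a)\in code(F)$ whose items are among $e_1,\dots,e_j$. It treats $1,\dots,n$, the items, and $l_0,\dots,l_n$ as variables, and consists of

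- $\mathit{Nil}(l_0)$, the atoms $\mathit{Ext}(l_{i-1},i,l_i)$ for $1\le i\le n$, and $\mathit{Neq}(i,i')$ for $i<i'$;
- $R^+(\mathbf i)$ for the facts $R(\mathbf i)$ in $F$, and $R^-(\mathbf i)$ for all other $\mathscr D$-facts over $1,\dots,n$;
- $\mathit{First}(l_n,e_1)$, the atoms $\mathit{Succ}(e_i,e_{i+1})$ for $i<j$, and $\overline C(\mathbf a)$.

The class of finite instances that match some pattern is closed under homomorphisms. It is also decidable. An instance with fewer than $n$ elements that matches a pattern for $n$ already matches $\mathit{Neq}(x,x)$, so only finitely many patterns need testing, and they are computable.

Add to $\Theta$ the set $\Sigma_0$ of Theorem 1 for this class, written over fresh symbols, together with rules that copy the input relations to those symbols. For each $R\in\mathscr Q$, also add

$$\mathit{Fail}\wedge\textstyle\bigwedge_i\mathit{Dom}(x_i)\to R(\mathbf x).$$

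**Interpreter.** Finally, $\Theta$ contains the following rules, for each $R\in\mathscr Q$ and each argument position.

$$
\begin{aligned}
&\mathit{Init}(s)\to\exists t\,\mathit{Root}(t,s)\wedge\mathit{Node}(t,s)\\
&\mathit{Root}(t,s)\wedge\mathit{Const}(s,v,x)\to\mathit{Val}(t,v,x)\\
&\mathit{Node}(t,s)\wedge\mathit{Alt}(s,p,p')\to\mathit{Use}(t,p)\vee\mathit{Use}(t,p')\\
&\mathit{Use}(t,p)\wedge\mathit{New}(p,v)\to\exists x\,\mathit{Val}(t,v,x)\\
&\mathit{Use}(t,p)\wedge\mathit{Atom}_R(p,\mathbf v)\wedge\textstyle\bigwedge_i\mathit{Val}(t,v_i,x_i)\to R(\mathbf x)\\
&\mathit{Use}(t,p)\wedge\mathit{Call}(p,j,s)\to\exists t'\,\mathit{Child}(t,j,t')\wedge\mathit{Node}(t',s)\\
&\mathit{Child}(t,j,t')\wedge\mathit{Pass}(j,v,v')\wedge\mathit{Val}(t,v,x)\to\mathit{Val}(t',v',x)\\
&R(\mathbf x,y,\mathbf z)\wedge\mathit{Eq}(y,y')\to R(\mathbf x,y',\mathbf z)
\end{aligned}
$$

*Claim 1. Every model $J$ of $D\cup\Theta$ satisfies every $q\in O(D)$.*

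If $\mathit{Fail}\in J$, then $J$ contains all $\mathscr Q$-facts over $adom(D)$, and the claim is immediate. Otherwise no pattern matches in $J$.

Go through the constants of $D$ in any order. Select a constant $d$ if $\mathit{Neq}(c,d)\in J$ for every previously selected $c$. Let $c_1,\dots,c_n$ be the selected constants. Every $d\in adom(D)$ then has an index $h(d)$ with $\mathit{Eq}(c_{h(d)},d)\in J$. Put

$$F=\{R(i_1,\dots,i_k):R^+(c_{i_1},\dots,c_{i_k})\in J\}.$$

The guessing rules give $h(D)\subseteq F$, and they give the $R^-$-fact for each fact outside $F$. By (H), $h(q)\in O(F)$.

The guessing rules also give elements $l_0,\dots,l_n$ for the list $c_1,\dots,c_n$, and an element $e_1$ with $\mathit{First}(l_n,e_1)$. Suppose that we have found a $\mathit{Succ}$-path $e_1,\dots,e_j$ in $U$. Let $C(\mathbf a)$ be a fact of $code(F)$ whose items are among these, and read $i$ as $c_i$. Its pattern does not match, so $\overline C(\mathbf a)\notin J$. Hence $C(\mathbf a)\in J$.

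In particular, $\mathit{More}(e_j)\in J$ if $j<\mu$, and the path can be extended. By induction, $code(F)$ maps into $J$ with $i\mapsto c_i$.

We now build a run of $G_F$ from the top down, together with a map into $J$ that sends $i$ to $c_i$. To a run node in state $s$ we assign an element $t$ with $\mathit{Node}(t,s)$. We maintain $\mathit{Val}(t,v,x)$ for each parameter $v$, where $x$ is the image of its value. The first two interpreter rules establish this at the root. The next five choose a production, provide images for its nulls, derive its output, and establish the invariant at its children.

The run satisfies $h(q)$. So $J$ satisfies $q$ with each constant $d$ replaced by $c_{h(d)}$. The last interpreter rule restores $d$, one occurrence at a time. This proves Claim 1.

*Claim 2. $D\cup\Theta$ has a model that is sound for $O(D)$ and whose treewidth has a bound computable from $D$.*

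Start with $D$. Let $\mathit{Dom}$ be $adom(D)$, let $\mathit{Eq}$ and $\mathit{Neq}$ be equality and inequality on it, and let $R^+$ and $R^-$ be $R$ and its complement. Add one element for each repetition-free list of constants. Interpret $\mathit{Nil}$ as the empty list, $\mathit{Ext}$ as appending a constant, and $\mathit{Free}(l,x)$ as "$x$ does not occur in $l$".

For each nonempty list $c_1,\dots,c_n$, let $F$ be the set of facts of $D$ over these constants, with $c_i$ renamed to $i$. Add a copy of $code(F)$ with fresh items and with $i$ renamed back to $c_i$. Link its items to the list by $\mathit{First}$ and $\mathit{Succ}$. Let $U$ contain all constants and items, and let each $\overline C$ be the complement of $C$ on $U$.

This finite instance satisfies the guessing rules. A match of a pattern would determine an actual list, its set $F$, and an initial segment of its items. It would then require $\overline C(\mathbf a)$ for a fact $C(\mathbf a)$ that is present. So no pattern matches. By Theorem 1, chasing with the checking rules gives a finite instance $B$ without $\mathit{Fail}$, and $B$ is computable from $D$.

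For each nonempty list, add a least run of its grammar $G_F$, with $i$ renamed to $c_i$ and with fresh nulls. If $F$ is empty, take any run. Add an element for each node of the run, and the $\mathit{Root}$, $\mathit{Node}$, $\mathit{Use}$, $\mathit{Child}$ and $\mathit{Val}$ facts that describe it.

The codes have disjoint items and $\mathit{Eq}$ is the identity, so the interpreter rules hold. The new facts match no body atom of the other rules. We thus have a model of $D\cup\Theta$. Its $\mathscr Q$-facts are the union of the least runs, so it is sound for $O(D)$ by (H) and (U).

For a tree decomposition, take a root bag with the terms of $B$, and attach the run trees below it. The bag of a run node $t$ contains the terms of $B$, the element $t$, its parent if there is one, and the values of the variables at $t$. The size of these bags is bounded by a number computable from $D$. This proves Claim 2.

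By the two claims, $\Theta$ defines $O$ and is effectively tree-like. ∎

### Proof of Lemma 9

Assume $\ell\ne(1,2,3,\dots)$, and let $n+1$ be the first level with $\ell_{n+1}\ne n+1$. Then $n\ge1$ and $\ell_{n+1}\ge2$. Define a map $g$ from $N$ to $M_\ell$ as follows.

- It is the identity on $z$, on $s_1,\dots,s_n$, on the elements $x_{j,i},y_{j,i},m_{j,i}$ with $j<n$, and on all $y_{n,i}$.
- For $1\le i\le n$ with $i<\ell_{n+1}$, it sends $x_{n,i}$ to $y_{n+1,i+1}$.
- For $2\le i\le n+1$, it sends $y_{n+1,i}$ to $y_{n,i-1}$.
- It sends everything else to $z$.

Facts whose terms all fall under the first case are present in $M_\ell$, since the first $n$ levels agree. Facts whose terms all go to $z$ are preserved by $\mathit{Sink}(z)$. Every $P_1$- or $P_2$-fact not yet covered has its first argument sent to $z$, and its second sent to $z$ or to some $y_{j,i}$ with $i\ge1$. It is preserved by (c) or $\mathit{Sink}(z)$, and the same holds for the facts $E(z,y_{j,i})$. Two groups of facts remain.

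*The $x$-path of level $n$.* Its first edge goes to $E(s_n,y_{n+1,2})$. Its later edges follow the $y$-path of level $n+1$. If that path ends, they follow its edge to $z$ and then the loop at $z$.

For the fact $X(x_{n,n},s_{n+1})$ there are two cases. If $\ell_{n+1}>n+1$, it goes to $X(y_{n+1,n+1},z)$, which is present by (b). If $\ell_{n+1}<n+1$, it goes to $X(z,z)$.

*The $y$-path of level $n+1$.* Its first two edges go to $E(z,z)$ and $E(z,y_{n,1})$. Its later edges follow the $y$-path of level $n$, and its final edge goes to $E(y_{n,n},z)$. The entry $E(s_n,y_{n+1,2})$ goes to $E(s_n,y_{n,1})$.

A fact $X(y_{n+1,i},z)$ has $i\le n$. It goes to $X(z,z)$ if $i=1$. Otherwise it goes to $X(y_{n,i-1},z)$, which is present because $i-1<n$. ∎

### Proof of Lemma 10

The query $q_{(1,\dots,n)}$ matches $N$ by the map that preserves names. Conversely, let $h$ be a match of any $q_\ell$ in $N$. Then $h(z)=z$, since $z$ is the only element in $Z$, and $h(s_1)=s_1$.

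Suppose that $h(s_j)=s_j$ and that $\ell$ has a $j$-th entry. In $N$ there are exactly three $E$-walks of length $j$ from $s_j$. They end in $x_{j,j}$, $y_{j,j}$ and $y_{j+1,j+1}$. Only $x_{j,j}$ has an outgoing $X$-edge, and that edge leads to $s_{j+1}\ne z$. So there is exactly one walk labelled $E^jX$ from $s_j$, and it does not end in $z$.

If $\ell_j\ne j$, then $q_\ell$ has a walk labelled $E^jX$ from $s_j$ to $z$. For $\ell_j>j$ it leaves the $y$-path through $X(y_{j,j},z)$. For $\ell_j<j$ it follows the $y$-path to $z$ and then uses the loops. This is impossible, so $\ell_j=j$.

The $x$-path of level $j$ in $q_\ell$ is then a walk labelled $E^jX$. Hence $h$ fixes every $x_{j,i}$ and also $s_{j+1}$. In $N$, the only $P_1$-predecessor of $x_{j,i}$ is $m_{j,i}$, and the only $P_2$-successor of $m_{j,i}$ is $y_{j,i}$. So $h$ fixes these too. The lemma follows by induction on $j$. ∎

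### Proof of Theorem 11

Let $O$ be the ontology defined by $\Gamma_0$. By Lemma 9, $O(\{A(a)\})$ is the set of queries true in $N$. For a database $D$, take the unfolding with sequence $(1,2,3,\dots)$ for each of its facts, with disjoint nulls. By (H) and (U), their union is a $\mathscr Q$-universal model. So $\Gamma_0$ admits query constructivity, and Theorem 8 gives the first claim.

Suppose now that a set of linear TGDs defines $O$, and let $I$ be its unfolding of $A(a)$. Then $I$ and $N$ satisfy the same queries.

*Step 1: $I$ contains an isomorphic copy of $q^n:=q_{(1,\dots,n)}$ for every $n$.* The query $q^n$ has a match in $I$. Its image $H$ is itself a query true in $I$, so $H$ maps into $N$. By Lemma 10 the composite map is injective. Hence the match is injective, and $H$ is isomorphic to $q^n$.

*Step 2: there is an MSO sentence $\chi$, using the constant $a$, that holds in a finite $\mathscr Q$-instance iff the instance is isomorphic to some $q_\ell$.* The sentence ignores isolated elements. It guesses a partition of the other elements into $s$-, $x$-, $y$- and $m$-elements and a singleton $\{z\}$, and it states the following.

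- The facts among the $s$- and $x$-elements form a single directed path from $a$ through all of them, with label in $(E^+X)^+$. The $s$-elements are $a$ and the targets of its $X$-edges.
- Each $m$-element has exactly one $P_1$-successor, an $x$-element, and exactly one $P_2$-successor, a $y$-element. Each $x$- or $y$-element is such a successor of exactly one $m$-element. This defines a bijection $\pi$ from the $x$-elements to the $y$-elements.
- The remaining facts are exactly $\mathit{Sink}(z)$ and the following: $E(s,\pi x)$ for each path edge $E(s,x)$; $E(\pi x,\pi x')$ and $X(\pi x,z)$ for each path edge $E(x,x')$; and $E(\pi x,z)$ for each path edge $X(x,s)$.

*Step 3: pumping.* Let $H\subseteq I$ be a copy of $q^n$. Assign each fact of $H$ to one node of the unfolding that carries it. For a node $t$ carrying $\beta_t$, let $H_t$ be the piece formed by the facts assigned to $t$ or its descendants. Its boundary lists the distinct terms of $\beta_t$ in order of first occurrence. Let $size(t)$ be the number of its non-boundary elements.

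Colour $t$ by the relation symbol of $\beta_t$, its pattern of equal arguments, and the MSO type of $H_t$ of the rank of $\chi$. The number $\kappa$ of colours does not depend on $n$.

Let $d$ bound the number of children of a node, and let $c$ bound the number of nulls created at a node. Then

$$size(t)\le c+d\cdot\max_{t'}size(t'),$$

where $t'$ ranges over the children of $t$ and the maximum is $0$ at a leaf. Starting at the root, always move to a child of maximum size. Sizes do not increase along this path, and they reach $0$ because $H$ is finite.

By the inequality, if $n$ is large then the path has at least $\kappa+1$ distinct sizes. Moreover, the $\kappa+1$ smallest are bounded by a constant $C$ independent of $n$. So there are a node $t$ and a descendant $t'$ of the same colour with

$$0<size(t)-size(t')\le C.$$

The subtrees at $t$ and $t'$ are isomorphic by a map that matches their boundaries. The subtree at $t$ shares only boundary terms with the rest of the unfolding. We can therefore replace $H_t$ by the copy of $H_{t'}$ inside the subtree at $t$, and obtain an instance $H'\subseteq I$.

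By composition of types, $H'$ satisfies $\chi$. The type also determines which boundary elements occur in facts, so $H'$ has exactly $size(t)-size(t')$ fewer terms than $H$.

Thus $H'$ is isomorphic to some $q_\ell$, and this query holds in $I$ and hence in $N$. By Lemma 10 it is $q^{n'}$ for some $n'$, and $n'<n$ because it is smaller. But $q^n$ has $3n+1$ more terms than $q^{n-1}$. For $3n+1>C$ this is a contradiction. ∎
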